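\documentclass{lmcs}

\newcommand{\tf}{T_{\mathrm{F}}}
\newcommand{\euf}{\mathrm{EUF}}
\newcommand{\wrte}{\operatorname{write}}
\newcommand{\Succ}{\operatorname{Succ}}
\newcommand{\Conf}{\operatorname{Conf}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title[Limits of Uniform Interpolation for Arrays]{The Limits of Uniform Interpolation in Decidable Array Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Combinatory array logic with iterated diffs lacks uniform interpolation, while the simple flat array fragment, in the form studied by Raya and Ringeissen, has it. We ask what can be gained by enlarging these languages while keeping quantifier-free satisfiability decidable. First, no theory with the read-over-write axioms and with unboundedly many indices and elements is both decidable and uniformly interpolating. Second, suppose that a permutation-invariant predicate can be added to the simple flat fragment within a theory that has both properties, and that elements can be named by ground terms. Then, on long arrays, the predicate depends on the arrays only through boundedly many counters. Third, for uninterpreted or integer elements, consider the predicates of arrays and integers definable in monadic second-order logic with cardinalities over unordered indices. Such a predicate can be added exactly when it is already equivalent to a simple flat formula on all sufficiently long arrays, with the length allowed as a parameter in the integer case.
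\end{abstract}

\maketitle

\section{Introduction}

Verification tools for infinite-state systems describe sets of states by quantifier-free formulas, which they pass to an SMT solver. Computing the successors of such a set introduces existential quantifiers that must be removed before the next step. A uniform interpolant, or cover, is the best possible outcome of this removal: it is the strongest quantifier-free consequence of the existential formula. One would therefore like a specification language to have both covers and a decidable quantifier-free fragment.

For arrays, the two properties are hard to obtain together. Raya and Ringeissen \cite{RR26} present a counterexample, due to Ghilardi, showing that combinatory array logic \cite{dMB09} with iterated diffs lacks uniform interpolation. They then obtain uniform interpolation for a simple flat array fragment, in which one forms the set of positions whose contents satisfy a given formula and constrains the cardinalities of such sets.

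Ordinary quantifier-free interpolation also fails for the basic theory of arrays, and it is recovered by adding symbols \cite{BGR12,RR26}. This suggests two questions. Can further symbols, such as cardinalities or better Skolem functions, give combinatory array logic uniform interpolation? And what can be added to the simple flat fragment? In a distributed protocol, for instance, one wants to say that all processes agree, or that some value has a majority.

This paper proves undecidability results that apply to all choices of additional symbols at once. The answer to the first question is no. For the second, we show that counting is essentially the only permutation-invariant operation on arrays that is compatible with both properties. In particular, what separates the two logics of \cite{RR26} is that one of them can compare the contents of two different positions. Adding cardinality constraints does not compensate for this.

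\vspace{.25em}

\noindent \textbf{Related work.} The link between interpolation and quantifier elimination for data structures goes back to \cite{KMZ06}. Covers were introduced under that name in \cite{GM08}. Calvanese et al.\ relate them to model completions and show that they exist for uninterpreted functions \cite{CGGMR21}, but not for their combination with integer arithmetic \cite{CGGMR20}. Our Lemma~\ref{lem:star} is their construction, restricted to a set of sorts. The negative results on array interpolation closest to ours are Ghilardi's counterexample \cite[Section~8.1]{RR26} and the failure of Craig interpolation in the array property fragment \cite{HS19}. Each concerns a fixed language and leaves open whether a richer one would do.

For fragments of pure first-order logic, ten Cate and Comer \cite{tCC24} show that demanding Craig interpolation can force undecidability. Our undecidability criterion has the same flavour, and its proof uses recursive inseparability in the manner of Trakhtenbrot \cite{Tra53}.

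Maximality theorems are known for monadic second-order logic on words \cite{Bes13,ZKL17,BKSZ20}. From Zetzsche, Kuske and Lohrey \cite{ZKL17} and Boja\'nczyk et al.\ \cite{BKSZ20} we borrow the idea of defining the Myhill--Nerode equivalence of an added predicate inside the logic. Their arguments use a linear order, a neutral letter or erasing homomorphisms, and quantifiers with their standard meaning. None of these is available here. In particular, a cover only asserts that a witness exists in some extension of the model. Finally, the positive half of our characterisation is the Feferman--Vaught procedure \cite{FV59}, as used in \cite[Section~8.3]{RR26}. The negative half can be read as a converse to it.

\vspace{.25em}

\noindent \textbf{Contributions.} Call a theory \emph{repairable} if it has a conservative extension with uniform interpolation and a decidable quantifier-free fragment. The extension may have new sorts and infinitely many new symbols, and its covers need not be computable. We prove the following.
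\begin{itemize}
\item No theory with the read-over-write axioms and with models having arbitrarily many indices and elements is repairable, even if covers are required only for index variables (Corollary~\ref{cor:arrays}).
\item Suppose that elements can be named by ground terms, and that the simple flat fragment with an additional permutation-invariant predicate is repairable. Then, for each large length, the possible contents of a position fall into boundedly many classes, and the predicate sees only how many positions lie in each class (Theorem~\ref{thm:counter}). Over the integers this excludes agreement, majority, distinctness, sums, maxima and multiset equality.
\item For uninterpreted or integer elements, and for predicates of arrays and integers definable in monadic second-order logic with cardinalities over unordered indices, this condition is exact. It holds if and only if the predicate is simple flat on all sufficiently long arrays, with the length as a parameter in the integer case (Theorem~\ref{thm:max}).
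\end{itemize}

\vspace{.25em}

\noindent \textbf{Paper organisation.} Sections~\ref{sec:prelim} and~\ref{sec:arrays} fix the logical notions and the array theories. Section~\ref{sec:example} illustrates the obstruction, and Section~\ref{sec:coding} turns it into an undecidability criterion. Sections~\ref{sec:rw}, \ref{sec:sym} and~\ref{sec:max} prove the three results in turn. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

Signatures are many-sorted, countable and effectively presented, with equality on every sort. Sorts are non-empty. A theory is a set of sentences. If $T$ is the theory of a class of structures, then a formula is $T$-satisfiable exactly when it is satisfiable in a member of the class. We call $T$ \emph{decidable} if $T$-satisfiability of \emph{quantifier-free} formulas is decidable.

\begin{defi}
Let $\phi(\ov x,\ov y)$ be quantifier-free. A \emph{cover} of $\exists\ov x.\phi$ in $T$ is a quantifier-free formula $\theta(\ov y)$ such that $T\models\phi\to\theta$, and such that $T\models\theta\to\xi$ for every quantifier-free $\xi(\ov y,\ov z)$ with $T\models\phi\to\xi$. Here $\ov z$ is disjoint from $\ov x$.

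Given a set $S$ of sorts, $T$ has \emph{$S$-covers} if a cover exists whenever the sorts of $\ov x$ belong to $S$. It has \emph{uniform interpolation} if this holds for the set of all sorts. An \emph{$S$-formula} is a first-order formula whose quantified variables have sorts in $S$.
\end{defi}

\begin{defi}
A theory $T$ is a \emph{conservative extension} of $T_0$ if its signature contains that of $T_0$, and a quantifier-free formula in the signature of $T_0$ is $T$-satisfiable exactly when it is $T_0$-satisfiable. We call $T_0$ \emph{repairable} if it has a decidable conservative extension with uniform interpolation.
\end{defi}

We do not require models of $T_0$ to expand to models of $T$, nor models of $T$ to satisfy $T_0$. This weak notion of extension makes the negative results stronger.

The next lemma adapts \cite[Lemma~1 and Theorem~1]{CGGMR20}.

\begin{lem}\label{lem:star}
Let $T$ be a conservative extension of $T_0$ with $S$-covers. There is a theory $T^*$ in the signature of $T$ with the following properties.
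\begin{enumerate}
\item The same quantifier-free formulas are satisfiable in $T$ and in $T^*$.
\item Every $S$-formula is equivalent in $T^*$ to a quantifier-free formula.
\item Every model $\cM$ of $T_0$ is a substructure of the reduct of a model $\cM^*$ of $T^*$.
\item An existential sentence in the signature of $T_0$ that holds in a model of $T^*$ is $T_0$-satisfiable. Equivalently, models of $T^*$ satisfy the universal consequences of $T_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $T_\forall$ be the set of universal consequences of $T$. For each existential $S$-formula $\exists\ov x.\phi(\ov x,\ov y)$ choose a cover $\theta(\ov y)$. Let $T^*$ consist of $T_\forall$ and all the sentences $\forall\ov y.(\theta\to\exists\ov x.\phi)$. The converse implications follow from $T_\forall$, so (2) holds by induction on formulas.

Let $\cM\models T_\forall$ and $\cM\models\theta(\ov m)$. We claim that $T$, the diagram of $\cM$ and $\phi(\ov c,\ov m)$ are jointly satisfiable, where $\ov c$ are new constants. Otherwise compactness gives a quantifier-free $\Delta(\ov y,\ov z)$ with $\cM\models\exists\ov z.\Delta(\ov m,\ov z)$ and $T\models\phi\to\lnot\Delta$. Then $\theta\to\lnot\Delta$ is a universal consequence of $T$ that fails in $\cM$, a contradiction.

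Thus $\cM$ has an extension that satisfies $T_\forall$ and contains a witness for $\phi(\ov x,\ov m)$. Unions of chains preserve $T_\forall$. We can therefore add witnesses for all formulas and all tuples of $\cM$, and repeat this $\omega$ times, to embed $\cM$ in a model of $T^*$. Together with $T_\forall\subseteq T^*$, this gives (1).

By (1), $T^*$ is a conservative extension of $T_0$, which gives (4). It also follows that every finite part of the diagram of a model of $T_0$ is $T^*$-satisfiable, and compactness gives (3).
\end{proof}

\begin{lem}\label{lem:morley}
If $T_0$ has a conservative extension whose set of first-order consequences is recursive, then $T_0$ is repairable.
\end{lem}
\begin{proof}
Add to that extension a predicate symbol for each formula, together with its defining axiom. The result is decidable, is conservative over $T_0$, and eliminates quantifiers. A quantifier-free equivalent of an existential formula is a cover of it.
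\end{proof}

We use three known facts.
\begin{itemize}
\item[(F1)] Presburger arithmetic, in the signature $0,1,+,-,\le$ with congruence predicates, has effective quantifier elimination.
\item[(F2)] Consider a first-order formula about the members and subsets of a finite non-empty set, with cardinalities and Presburger arithmetic (a \emph{BAPA formula}). If its free variables are integers, it is effectively equivalent to a Presburger formula in those variables and the size of the set \cite{FV59,KNR05}.
\item[(F3)] The empty theory $\euf$ over a signature is decidable and has computable covers \cite{GM08,CGGMR21}. Hence the theory $\euf^*$ given by Lemma~\ref{lem:star} has effective quantifier elimination, and every structure embeds in a model of $\euf^*$.
\end{itemize}

\section{Theories of Arrays}
\label{sec:arrays}

The \emph{read-over-write axioms}, over sorts for indices, elements and arrays, are the universal closures of
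\[
\wrte(a,i,e)[i]=e,\qquad i\neq j\to\wrte(a,i,e)[j]=a[j].
\]
They hold in the extensional theory of arrays and in combinatory array logic, with or without diffs.

For the simple flat array fragment we follow \cite[Figure~2]{RR26}, adding the congruence predicates needed for (F1). Fix a non-empty class $\cK$ of structures over a one-sorted \emph{element signature}. Let $\cE\in\cK$ have carrier $E$, and let $N\ge1$. The \emph{standard structure} $\cE[N]$ has four sorts: the indices $\{1,\ldots,N\}$, the sets of indices, the integers, and the arrays $E^N$. Its symbols are those of BAPA, so that $N=|\emptyset^c|$, together with the comprehensions
\[
\{i\mid\varphi(\ov a[i])\}
\]
for quantifier-free element formulas $\varphi$. Each comprehension is a function symbol from tuples of arrays to sets. We let $\tf$ be the theory of the standard structures.

We abbreviate $j\in\{i\mid\varphi(\ov a[i])\}$ by $\varphi(\ov a[j])$. Thus $a[j]=b[j]$ is a formula of $\tf$, and so is $a[j]=t$ for a ground element term $t$. There is no element sort, and $a[i]=b[j]$ is not a formula. The fragment of the same name in \cite{AGP16} is larger, and we return to it in Remark~\ref{rem:agp}.

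Two choices of $\cK$ are of special interest. The elements are \emph{uninterpreted} if $\cK$ is the class of all structures over a signature with infinitely many constants. They are \emph{integers} if $\cK$ consists of $\ZZ$ in the signature of (F1).

We now describe the predicates to be added. Fix $m\ge1$ and $\ell\ge0$. A \emph{cell} is a member of $C=E^m$. We regard an $m$-tuple of arrays as one array of cells, and denote it by a single letter.

\begin{defi}
A \emph{symmetric predicate} $Q$ assigns to each $\cE\in\cK$ and each $N\ge1$ a relation $Q(a;\ov k)$ on $C^N\times\ZZ^\ell$ that is invariant under permuting the $N$ cells of $a$. We write $\tf(Q)$ for the theory of the standard structures expanded by $Q$.
\end{defi}

No definability or computability is assumed of $Q$.

\begin{defi}
We say that \emph{elements can be named} if the following holds for every $\cE\in\cK$ and every finite subset of $E$. Some $\cE'\in\cK$ has the same carrier and the same relations $Q$ as $\cE$, and each member of the subset is the value of a ground term in $\cE'$.
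\end{defi}

This holds for the integers. It also holds for uninterpreted elements whenever $Q$ depends on only finitely many symbols, since the remaining constants can be reinterpreted.

\begin{defi}\label{def:counter}
Given $\cE$ and $N$, write $e\sim_N e'$ for cells $e,e'$ if
\[
Q(e,w;\ov k)\iff Q(e',w;\ov k)\qquad\text{for all }w\in C^{N-1}\text{ and }\ov k\in\ZZ^\ell .
\]
We call $Q$ a \emph{counter predicate} if there is an $r\ge1$ such that $\sim_N$ has at most $r$ classes for all $\cE\in\cK$ and all $N\ge r$.
\end{defi}

By symmetry, a cell in any position can be replaced by a $\sim_N$-equivalent one without changing the truth value of $Q$. So, in $\cE[N]$, the value of $Q(a;\ov k)$ depends only on $\ov k$ and on the number of cells of $a$ in each class. This explains the name.

\section{Motivating Example}
\label{sec:example}

Take integer elements and consider two predicates. The first says that the sum of the entries of $a$ is divisible by $3$. It is a counter predicate, and it is already simple flat:
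\[
|\{i\mid a[i]\equiv_3 1\}|+2\cdot|\{i\mid a[i]\equiv_3 2\}|\equiv_3 0 .
\]

The second, $\operatorname{const}(a)$, says that all entries of $a$ agree. Suppose that a conservative extension of $\tf(\operatorname{const})$ has a cover $\theta(a,i,b,j)$ of
\[
\exists c.\ \operatorname{const}(c)\land c[i]=a[i]\land c[j]=b[j].
\]
For distinct numerals $p$ and $q$, this formula implies $\lnot(a[i]=p\land b[j]=q)$, and hence so does $\theta$. Thus $\theta$ behaves as the comparison $a[i]=b[j]$, whatever symbols it is written with.

Now let $b$ give each position a different label, and let $a$ store at $i$ the label of $f(i)$. Then $\theta$ defines the graph of $f$, which is an arbitrary function on the positions. Further covers turn first-order statements about $f$ into quantifier-free formulas, and such statements can describe computations.

The next section makes this last step precise. Section~\ref{sec:sym} shows that a substitute for $\theta$ can be extracted from every symmetric predicate that is not a counter predicate, provided that elements can be named.

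\section{Coding of partial functions implies undecidability}
\label{sec:coding}

\begin{defi}
Let $\gamma(i,j;\ov p)$ be a formula, where $i,j$ are index variables and $\ov p$ are variables of any sorts. It \emph{codes} a finite set $D$ of indices of a structure $\cM$ if, for each partial function $f$ from $D$ to $D$, some value of $\ov p$ makes $\{(i,j)\mid\cM\models\gamma(i,j;\ov p)\}$ equal to the graph of $f$.
\end{defi}

\begin{prop}\label{prop:coding}
Let $T$ have $S$-covers, where $S$ contains the index sort, and let $T^*$ be as in Lemma~\ref{lem:star}. If a single $S$-formula $\gamma$ codes arbitrarily large finite sets in models of $T^*$, then $T$ is undecidable.
\end{prop}
\begin{proof}
Fix disjoint recursively enumerable sets $A,B\subseteq\mathbb N$ that no recursive set separates. Fix also a deterministic counter machine \cite{Min67} with $d$ counters and two halting states $q_A,q_B$. When started in state $q_0$ with counters $(n,0,\ldots,0)$, it is to reach $q_A$ if $n\in A$ and $q_B$ if $n\in B$.

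Take copies $\Succ$, $V_1,\ldots,V_d$ and $P_q$ (one for each state $q$) of $\gamma$, with disjoint tuples of parameters. Let $\ov p$ collect all the parameters, and put
\[
\Conf_q(x_1,\ldots,x_d):=\exists t.\ P_q(t,t)\land\bigwedge_{c=1}^dV_c(t,x_c).
\]
Write $\ov x^{\,c\mapsto y}$ for $\ov x$ with its $c$-th entry replaced by $y$. Let $\Psi(o,u,\ov p)$ be the conjunction of the following $S$-formulas.
\begin{itemize}
\item[(a)] $\Succ$ is the graph of an injective partial function whose range omits $o$.
\item[(b)] For each state $q$ with instruction ``increment $c$ and go to $q'$'':
\[
\forall\ov x.\ \Conf_q(\ov x)\to\exists y.\big(\Succ(x_c,y)\land\Conf_{q'}(\ov x^{\,c\mapsto y})\big).
\]
\item[(c)] For each state $q$ with instruction ``if $c$ is zero go to $q'$, else decrement it and go to $q''$'':
\[
\forall\ov x.\ \Conf_q(\ov x)\to\big(x_c=o\land\Conf_{q'}(\ov x)\big)\lor\exists y.\big(\Succ(y,x_c)\land\Conf_{q''}(\ov x^{\,c\mapsto y})\big).
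\]
\item[(d)] $\Conf_{q_0}(u,o,\ldots,o)\land\lnot\exists\ov x.\Conf_{q_B}(\ov x)$.
\end{itemize}
Let $\theta$ and $\sigma$ be quantifier-free formulas equivalent in $T^*$ to $\Psi$ and $\Succ$, respectively. Put
\[
\chi_n:=\theta(u_0,u_n,\ov p)\land\bigwedge_{s<n}\sigma(u_s,u_{s+1},\ov p).
\]
The formulas $\theta$ and $\sigma$ do not depend on $n$. Hence $n\mapsto\chi_n$ is computable, even if covers are not.

Suppose $n\in A$. Take a model of $T^*$ in which $\gamma$ codes a set $\{i_0,\ldots,i_L\}$, where $L$ exceeds the length of the run on $n$ and all its counter values. Choose $\ov p$ as follows: $\Succ$ maps $i_s$ to $i_{s+1}$ for $s<L$; $V_c$ maps $i_t$ to $i_s$ when counter $c$ has value $s$ at time $t$; and $P_q$ is the identity on those $i_t$ for which the state at time $t$ is $q$. The relations $\Conf_q$ then list exactly the configurations of the run, and $\chi_n$ holds with $u_s=i_s$.

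Suppose $n\in B$, and assume that $\chi_n$ holds in a model of $T^*$. Say that an index \emph{represents} $s$ if it is reached from $u_0$ by $s$ steps of $\Succ$. By (a), $u_0$ has no predecessor. Moreover, an index that represents $s>0$ differs from $u_0$, and its only predecessor represents $s-1$. Since $u_n$ represents $n$, induction along the run using (b)--(d) shows that each configuration with state $q$ is represented by a tuple in $\Conf_q$. The run reaches $q_B$, which contradicts (d).

By Lemma~\ref{lem:star}(1), the set of $n$ for which $\chi_n$ is $T$-satisfiable contains $A$ and is disjoint from $B$. It is therefore not recursive.
\end{proof}

\section{Arrays with Reads and Writes}
\label{sec:rw}

We isolate the two properties of writes that are needed, so that the result also applies to languages without a symbol for them. In the next theorem the sorts of indices and elements may coincide.

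\begin{thm}\label{thm:arrays}
Let $T_0$ be a theory with a read function. Suppose that a quantifier-free formula $\omega(a,b,i)$ has the following properties.
\begin{itemize}
\item[(W1)] $T_0\models\omega(a,b,i)\land j\neq i\to a[j]=b[j]$.
\item[(W2)] For each $n$, some model of $T_0$ has at least $n$ elements and a set $D$ of $n$ indices such that, for every array $a$, every $i\in D$ and every element $e$, some $b$ satisfies $\omega(a,b,i)\land b[i]=e$.
\end{itemize}
Then every conservative extension of $T_0$ with covers for index variables is undecidable.
\end{thm}
\begin{proof}
Let $T$ be such an extension. We apply Proposition~\ref{prop:coding} to
\[
\gamma(i,j;x,x',g,g'):=x[i]\neq x'[i]\ \land\ g[j]\neq g'[j]\ \land\ x[i]=g[j].
\]
Let $n\ge2$ and take $\cM$ and $D$ from (W2). Extend $\cM$ to $\cM^*\models T^*$ by Lemma~\ref{lem:star}. In $\cM$, fix an array $a$, distinct elements $e_j$ for $j\in D$, and elements $e'_j\neq e_j$.

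Let $f$ be a partial function from $D$ to $D$. By repeated use of (W2), obtain $g$ and $g'$ from $a$ by writing $e_j$ and $e_j'$, respectively, at each $j\in D$. Likewise obtain $x$ and $x'$ from $a$ by writing $e_{f(i)}$ and $e'_{f(i)}$ at each $i\in\operatorname{dom}f$.

The instances of $\omega$ that record these writes are quantifier-free, so they remain true in $\cM^*$. Property (W1) is universal, so it holds there too. Hence, although $\cM^*$ may have new indices, $g$ and $g'$ differ in $\cM^*$ exactly on $D$, and $x$ and $x'$ differ exactly on $\operatorname{dom}f$. Since the $e_j$ are distinct, $\gamma$ defines the graph of $f$ in $\cM^*$.
\end{proof}

\begin{cor}\label{cor:arrays}
Let $T$ be a theory, over any signature, that entails the read-over-write axioms and has, for each $n$, a model with at least $n$ indices and at least $n$ elements. If $T$ has covers for index variables, then $T$ is undecidable. In particular, neither the extensional theory of arrays nor combinatory array logic with iterated diffs is repairable.
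\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:arrays} with $T_0=T$, taking for $\omega(a,b,i)$ the equation $b=\wrte(a,i,b[i])$. The hypotheses on $T$ pass to conservative extensions, which gives the last claim.
\end{proof}

\begin{rem}\label{rem:agp}
The simple flat formulas of Alberti, Ghilardi and Pagani \cite[Definition~2]{AGP16} may contain reads $a(y)$ at integer variables $y$. Their arrays are integer-valued and vanish outside $[0,N)$. View that language as a first-order theory with a function symbol for each counting term, and let $\delta$ be the term $\sharp\{x\mid a(x)\neq b(x)\}$. Then
\[
\omega(a,b,i):=\delta=0\lor(\delta=1\land a(i)\neq b(i))
\]
satisfies (W1) and (W2), with $D=[0,N)$. So the positive result of \cite{RR26} does not carry over to this larger theory, or to any decidable conservative extension of it.
\end{rem}

\section{Extensions of the Simple Flat Array Fragment}
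\label{sec:sym}

\subsection{Symmetric Predicates}

\begin{thm}\label{thm:counter}
Let $Q$ be a symmetric predicate, and assume that elements can be named. If $\tf(Q)$ has a decidable conservative extension with covers for index, integer and array variables, then $Q$ is a counter predicate.
\end{thm}

The predicate $Q$ relates all $N$ positions at once. We first derive from it a relation between two positions. For $\cE\in\cK$ and $N\ge2$, define a binary relation $R$ on $C^2$ by
\[
R\big((e,e'),(z,z')\big)\iff Q(e,z,w;\ov k)\not\leftrightarrow Q(e',z',w;\ov k)\ \text{ for some }w\in C^{N-2},\ \ov k\in\ZZ^\ell .
\]
For a cell $z$, write $e\sim^z e'$ if $Q(e,z,w;\ov k)\leftrightarrow Q(e',z,w;\ov k)$ for all $w$ and $\ov k$. Each $\sim^z$ is an equivalence relation, and $\sim_N$ is their intersection. The symmetry of $Q$ gives two ways of reading $\sim^z$ from $R$:
\begin{equation}\label{eq:two}
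R\big((e,z),(z,e')\big)\iff e\not\sim^z e'\iff R\big((z,z),(e,e')\big).
\end{equation}

We view $R$ as a Boolean matrix whose rows and columns are labelled by pairs of cells.

\begin{lem}\label{lem:rows}
Let $F\subseteq C$. If the restriction of $R$ to $F^2\times F^2$ has at most $n$ distinct rows, then $\bigcap_{z\in F}\sim^z$ has at most $n^n$ classes on $F$.
\end{lem}
\begin{proof}
Fix $z\in F$. By~\eqref{eq:two}, row $(e',z)$ is false in column $(z,e')$. If row $(e,z)$ equals row $(e',z)$, it is false in that column too, so $e\sim^ze'$. Hence $\sim^z$ has at most $n$ classes on $F$. By the second equivalence in~\eqref{eq:two}, row $(z,z)$ determines the restriction of $\sim^z$ to $F$. Hence there are at most $n$ different restrictions, and the bound follows.
\end{proof}

The relation $R$ has an existential definition that does not depend on $N$. Let $x=(x_1,x_2)$ and $y=(y_1,y_2)$ be pairs of arrays of cells, and put
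\begin{align*}
\rho(x,i;y,j):=\exists b_1,b_2,\ov k.\ &i\neq j\land\bigwedge_{s=1,2}\big(b_s[i]=x_s[i]\land b_s[j]=y_s[j]\big)\\
&\land\{h\mid b_1[h]\neq b_2[h]\}\subseteq\{i,j\}\land\big(Q(b_1;\ov k)\not\leftrightarrow Q(b_2;\ov k)\big).
\end{align*}
Here $X\subseteq\{i,j\}$ abbreviates the quantifier-free formula
\[
|X|=0\lor\big(|X|=1\land(i\in X\lor j\in X)\big)\lor\big(|X|=2\land i\in X\land j\in X\big).
\]
Each comparison of cells in $\rho$ takes place at a single position, so $\rho$ is a formula of $\tf(Q)$. By symmetry, it holds in a standard structure exactly when $i\neq j$ and $R(x[i],y[j])$.

One difficulty remains. When we pass from a standard structure to a model of $T^*$, new witnesses may appear and make different rows equal. We avoid this by starting from a structure in which a finite part of $R$ is already maximal.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $T$ be a conservative extension of $\tf(Q)$ with the stated covers, and suppose that $Q$ is not a counter predicate. We show that the formula
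\[
\gamma(i,j;X,D,J,x,g,y):=i\in X\land j\in D\land\forall h\in J.\big(\rho(x,i;y,h)\leftrightarrow\rho(g,j;y,h)\big)
\]
codes a set of any given size $n\ge1$ in some model of $T^*$. Then $T$ is undecidable by Proposition~\ref{prop:coding}.

\emph{Choice of the structure.} There are $\cE_0\in\cK$ and $N\ge2n$ for which $\sim_N$ has more than $n^n$ classes. This $N$ stays fixed. Choose $n^n+1$ pairwise inequivalent cells and, for any two of them $e,e'$, a cell $z$ with $e\not\sim^ze'$. Since elements can be named, we may assume that all these cells are values in $\cE_0$ of a finite set $F$ of $m$-tuples of ground terms.

Each $\cE\in\cK$ induces a relation $R_{\cE}\subseteq F^2\times F^2$, obtained by evaluating the terms and applying the relation $R$ of $\cE[N]$. There are finitely many such relations. Choose $\cE$ so that $R_\cE$ contains $R_{\cE_0}$ and is maximal under inclusion.

By~\eqref{eq:two} and $R_{\cE_0}\subseteq R_\cE$, any two of the $n^n+1$ chosen tuples are still separated in $\cE$ by some $\sim^z$ with $z\in F$. By Lemma~\ref{lem:rows}, $R_\cE$ has more than $n$ distinct rows. Let $\cM$ be $\cE[N]$ expanded by $Q$, and extend it to $\cM^*\models T^*$. It is a universal consequence of $\tf(Q)$ that there are no $N+1$ distinct indices when $|\emptyset^c|=N$. So $\cM^*$ has the same indices as $\cM$.

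\emph{The matrix is preserved.} Let $i\neq j$, and let $x,y$ be pairs of arrays of $\cM$ with $x[i]=u$ and $y[j]=v$, where $u,v\in F^2$. We claim that
\begin{equation}\label{eq:exact}
\cM^*\models\rho(x,i;y,j)\iff(u,v)\in R_\cE .
\end{equation}
The implication from right to left holds because $\rho$ is existential. For the converse, consider the sentence
\[
|\emptyset^c|=N\land\bigwedge_{(u',v')\in R_\cE\cup\{(u,v)\}}\exists x',y',i',j'.\big(x'[i']=u'\land y'[j']=v'\land\rho(x',i';y',j')\big).
\]
It belongs to the signature of $\tf(Q)$, because $u'$ and $v'$ consist of ground terms. It is equivalent to an existential sentence, and it holds in $\cM^*$ if the left side of~\eqref{eq:exact} does. By Lemma~\ref{lem:star}(4), it then holds in some standard structure $\cE'[N]$. Thus $R_{\cE'}\supseteq R_\cE\cup\{(u,v)\}$, and maximality gives $(u,v)\in R_\cE$.

\emph{The coding.} Choose $u_1,\ldots,u_n\in F^2$ with pairwise distinct rows. There are columns $v_1,\ldots,v_n$ on which these rows already differ pairwise. Indeed, while two rows agree on the columns chosen so far, adding a column that separates them increases the number of distinct restricted rows.

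Put $D=\{1,\ldots,n\}$ and $J=\{n+1,\ldots,2n\}$. Take $g,y$ in $\cM$ with $g[s]=u_s$ and $y[n+s]=v_s$ for $1\le s\le n$. Given a partial function $f$ from $D$ to $D$, put $X=\operatorname{dom}f$ and take $x$ in $\cM$ with $x[i]=u_{f(i)}$ for $i\in X$.

By~\eqref{eq:exact}, $\gamma(i,j)$ holds in $\cM^*$ exactly when $i\in X$, $j\in D$, and the rows $u_{f(i)}$ and $u_j$ agree on $v_1,\ldots,v_n$. This is equivalent to $f(i)=j$. Hence $\gamma$ codes $D$.
\end{proof}

\begin{cor}\label{cor:examples}
Over the integers, $\tf(Q)$ is not repairable if $Q$ is any of the following predicates:
\begin{enumerate}
\item all entries of $a$ agree;
\item some value occupies more than half of the positions of $a$;
\item the entries of $a$ are pairwise distinct;
\item the sum of the entries of $a$ is $k$;
\item the largest entry of $a$ is $k$;
\item $a$ and $b$ have the same multiset of entries.
\end{enumerate}
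\end{cor}
\begin{proof}
We show that $\sim_N$ has infinitely many classes for each $N\ge2$. Let $e\neq e'$ be integers. They are separated by the following choices of $w$ and $k$ in Definition~\ref{def:counter}.

For (1), use $N-1$ copies of $e$. For (2), use $\lfloor N/2\rfloor$ copies of $e$ and fill the remaining positions with distinct new values. For (3), do the same with one copy of $e$. For (4), use zeros and $k=e$. For (5), use copies of $\min(e,e')$ and $k=e$. For (6), the cells $(e,0)$ and $(e',0)$ are separated by $w=((0,e),(0,0),\ldots,(0,0))$.
\end{proof}

\subsection{Ordered Indices}

The most natural extension that is not symmetric is an order on the indices. It is well known that order, cardinalities and set quantifiers together are undecidable \cite{KR03}. Proposition~\ref{prop:coding} transfers this to uniform interpolation.

\begin{prop}\label{prop:order}
The theory of the standard structures expanded by the usual order on the indices is not repairable.
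\end{prop}
\begin{proof}
Let $\gamma(i,j;X,Y)$ say that some maximal non-empty interval $B\subseteq X\cup Y$ satisfies $|B\cap X|=|\{h\mid h\le i\}|$ and $|B\cap Y|=|\{h\mid h\le j\}|$. This needs quantifiers over indices and sets only.

Let $D=\{1,\ldots,n\}$ and $N=n(2n+1)$. Given a partial function $f$ from $D$ to $D$, lay out one interval for each $i\in\operatorname{dom}f$. It consists of $i$ members of $X$ followed by $f(i)$ members of $Y$, and consecutive intervals are separated by an unused position. Then $\gamma$ defines the graph of $f$ in a standard structure $\cM$ of length $N$.

Now let $T$ be a conservative extension with uniform interpolation. By Lemma~\ref{lem:star}(4), an extension $\cM^*\models T^*$ of $\cM$ has at most $N$ indices and $2^N$ sets, so it has no new ones. Hence $\gamma$ codes $D$ in $\cM^*$ as well, and $T$ is undecidable.
\end{proof}

\section{Maximality of the Simple Flat Array Fragment}
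\label{sec:max}

An arbitrary counter predicate may impose an undecidable condition on its counters, so Theorem~\ref{thm:counter} has no unrestricted converse. We now show that it is exact for the predicates definable in an expressive logic.

\begin{defi}
The logic $\cL$ has the atoms of BAPA and the atoms $\alpha(a_1[i_1],\ldots,a_p[i_p])$, where $\alpha$ is an atomic element formula and $i_1,\ldots,i_p$ are arbitrary index variables. If the elements are integers, reads may also be used as integer terms. Formulas are built with Boolean connectives and quantifiers over indices, sets and integers.
\end{defi}

Thus $\cL$ is monadic second-order logic with cardinalities over unordered indices, with free comparison of data at different positions. It defines comprehensions with arbitrary parameters, and all the predicates of Corollary~\ref{cor:examples} except the sum. A formula of $\cL$ whose free variables are arrays and integers is a symmetric predicate.

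By a \emph{simple flat formula} we mean a quantifier-free formula of $\tf$. In the integer case we also allow comprehensions $\{i\mid\varphi(\ov a[i],N)\}$ that mention the length, as in \cite{AGP16}.

\begin{thm}\label{thm:max}
Let the elements be uninterpreted or integers, and let $Q(a;\ov k)$ be a formula of $\cL$ whose free variables are arrays and integers. The following are equivalent.
\begin{enumerate}
\item $\tf(Q)$ is repairable.
\item $Q$ is a counter predicate.
\item For some $r$, a single simple flat formula is equivalent to $Q$ in all standard structures of length at least $r$.
\end{enumerate}
\end{thm}

Elements can be named in both cases, so (1) implies (2) by Theorem~\ref{thm:counter}. The other two implications are proved below.

\subsection{Counter Predicates Are Simple Flat}

We begin by evaluating $Q$ on arrays with few distinct cells.

\begin{lem}\label{lem:few}
For each $s\ge1$ there is a formula $W_s(v_1,\ldots,v_s;n_1,\ldots,n_s;\ov k)$ with the following property. For cells $v_t$ and integers $n_t\ge0$ with positive sum, $W_s$ holds exactly when $Q(a;\ov k)$ holds of the array $a$ made of $n_t$ copies of $v_t$ for each $t$.

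For integer elements, $W_s$ is a Presburger formula. For uninterpreted elements, it is a Boolean combination of element atoms in $\ov v$ and Presburger formulas in $\ov n,\ov k$.
\end{lem}
\begin{proof}
Take new set variables $X_1,\ldots,X_s$. Replace each atom $\alpha$ of $Q$ that has reads at $i_1,\ldots,i_p$ by
\[
\bigvee_{1\le t_1,\ldots,t_p\le s}\Big(\alpha_{t_1\ldots t_p}\land\bigwedge_{h=1}^p i_h\in X_{t_h}\Big),
\]
where $\alpha_{t_1\ldots t_p}$ has the components of $v_{t_h}$ in place of the reads at $i_h$. Add that the $X_t$ are pairwise disjoint, cover the indices and have sizes $n_t$, and quantify them existentially.

For integer elements the result is a BAPA formula with integer free variables. Apply (F2) and substitute $\sum_tn_t$ for the length. For uninterpreted elements, the element atoms no longer contain bound variables. Distinguish cases according to their truth values, and proceed in the same way in each case.
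\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}, (2) implies (3)]
Let $r$ be as in Definition~\ref{def:counter}, and let $N\ge r$. The cells of $w$ in that definition can be replaced by representatives of their classes. Hence $v\sim_Nv'$ holds exactly when
\begin{equation}\label{eq:nerode}
W_{r+1}(v,\ov w;1,\ov n;\ov k)\leftrightarrow W_{r+1}(v',\ov w;1,\ov n;\ov k)
\end{equation}
holds for all cells $w_1,\ldots,w_r$, all $n_1,\ldots,n_r\ge0$ with sum $N-1$, and all $\ov k$.

We shall find quantifier-free formulas $\beta_1(v),\ldots,\beta_s(v)$, which may mention $N$ in the integer case, with the following property. For every $\cE$ and every $N\ge r$, they split the cells into disjoint, possibly empty, parts, and each part lies within a $\sim_N$-class. Given such formulas, let $n_t$ be the term $|\{i\mid\beta_t(a[i])\}|$. Then, for $N\ge r$,
\begin{equation}\label{eq:flat}
Q(a;\ov k)\iff\exists v_1,\ldots,v_s.\ W_s(\ov v;\ov n;\ov k)\land\bigwedge_{t=1}^s\big(n_t>0\to\beta_t(v_t)\big).
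\end{equation}
Indeed, tuples $\ov v$ that satisfy the last conjunct exist. For each of them, the array described by $\ov v$ and $\ov n$ has as many cells in every $\sim_N$-class as $a$ has. It remains to find the $\beta_t$ and to remove the quantifiers from~\eqref{eq:flat}.

\emph{Integer elements.} By~\eqref{eq:nerode}, the relation $v\sim_Nv'$ is Presburger definable in $v,v',N$ for $N\ge r$. Order $\ZZ^m$ first by the sum of absolute values and then lexicographically. This is a Presburger definable well-order, and we list the $\sim_N$-classes in the order of their least members.

For $1\le t\le r$, fact (F1) gives a quantifier-free $\beta_t(v,N)$ saying that there is a $t$-th class and that $v$ lies in it. The right side of~\eqref{eq:flat} is now a Presburger formula in $\ov n,\ov k,N$. Eliminating its quantifiers gives a simple flat formula.

\emph{Uninterpreted elements.} For fixed $\ov n$ and $\ov k$, formula~\eqref{eq:nerode} is a Boolean combination of element atoms from one fixed finite set. So $\sim_N$ is defined by a formula $\forall\ov w.\eta_N(v,v',\ov w)$, where the $\eta_N$ are quantifier-free and only finitely many of them are distinct. Therefore the relation ${\approx}:=\bigcap_{N\ge r}{\sim_N}$ has finitely many classes in every $\cE$, and one universal formula defines it in every $\cE$.

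We claim that $e\approx e'$ whenever the cells $e,e'$ of $\cE$ satisfy the same atomic formulas. Let $G$ be the substructure of $\cE$ formed by the values of ground terms. Form a structure $\cF$ from infinitely many copies of $\cE$ that share $G$ and are otherwise disjoint. On tuples that lie in no single copy, let relations be false and let functions return a fixed member of $G$. Write $e_p,e'_p$ for the images of $e,e'$ in copy $p$.

The map $e\mapsto e'$ extends to an isomorphism between the generated substructures $\langle e\rangle$ and $\langle e'\rangle$, and this isomorphism fixes $G$. For $p\neq q$, applying it in copy $p$ and the identity in copy $q$ gives an isomorphism between the substructures $\langle e_p\rangle\cup\langle e_q\rangle$ and $\langle e'_p\rangle\cup\langle e_q\rangle$ of $\cF$. So $(e_p,e_q)$ and $(e'_p,e_q)$ satisfy the same quantifier-free formulas.

Embed $\cF$ in a model of $\euf^*$. In that model, $\approx$ has finitely many classes and a quantifier-free definition. Hence $e_p\approx e_q$ for some $p\neq q$. It follows that $e'_p\approx e_q$, and so $e_p\approx e'_p$. The universal formula that defines $\approx$ passes down to copy $p$, which proves the claim.

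By compactness, agreement on some finite set of atomic formulas already implies $\approx$ in all structures. Let $\beta_1,\ldots,\beta_s$ be the conjunctions that assign a truth value to each of these atoms.

Now distinguish cases on the Presburger subformulas in~\eqref{eq:flat}. Its right side becomes a Boolean combination of Presburger formulas in $\ov n,\ov k$ and existential element sentences. Make the former quantifier-free by (F1). Replace each of the latter by a ground formula $\varphi$ equivalent to it in $\euf^*$, written as $\{i\mid\varphi\}\neq\emptyset$.

The resulting simple flat formula $\psi$ is equivalent to $Q$ when $\cE\models\euf^*$ and $N\ge r$. Every $\cE$ embeds in a model of $\euf^*$. The embedding changes the truth value of neither $Q$ nor $\psi$, since they have no quantifiers over elements or arrays. So the equivalence holds for all $\cE$.
\end{proof}

\subsection{Construction of a Decidable Extension}

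\begin{proof}[Proof of Theorem~\ref{thm:max}, (3) implies (1)]
Consider the standard structures, expanded by $Q$, in which $\cE$ is $\ZZ$ or a model of $\euf^*$, according to the case. Their theory is a conservative extension of $\tf(Q)$, because an embedding of element structures induces an embedding of the expanded standard structures. By Lemma~\ref{lem:morley}, it suffices to decide whether a first-order sentence holds in all of them.

For each of the finitely many lengths $N<r$, replace $Q$ by its definition and each array by an $N$-tuple of elements. Expand the quantifiers over indices and sets, and evaluate comprehensions by case distinction. In the integer case this gives a Presburger sentence. In the uninterpreted case no atom then mixes elements with integers, so the sentence is effectively equivalent to a Boolean combination of element sentences and Presburger sentences. Facts (F1) and (F3) decide these.

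For the lengths $N\ge r$, replace $Q$ by the simple flat formula, and express equality of arrays by comprehensions. We remove array quantifiers by the Feferman--Vaught step. Consider $\exists a.\chi$, where $a$ is a single array variable and $\chi$ has no array quantifiers. Let $\varphi_1,\ldots,\varphi_p$ be the bodies of the comprehensions in $\chi$, and let $\ov b$ be its other array variables. For $\tau\in\{0,1\}^p$, let $\varphi^\tau$ be the conjunction that gives each $\varphi_t$ the truth value $\tau_t$.

The entries of $a$ can be chosen independently. Hence $\exists a.\chi$ holds exactly when the indices can be split into disjoint sets
\[
Y_\tau\subseteq\{i\mid\exists v.\varphi^\tau(v,\ov b[i])\}
\]
so that $\chi$ holds with its $t$-th comprehension replaced by $\bigcup_{\tau_t=1}Y_\tau$. The quantifier $\exists v$ is removed by (F3), or by (F1) with $N$ treated as a free variable.

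Once all array quantifiers are gone, the body of each comprehension is a ground element formula or a Presburger condition on $N$. The comprehension equals $\emptyset^c$ if its body is true and $\emptyset$ otherwise. A case distinction leaves a Boolean combination of ground element formulas and BAPA sentences. Its validity for $N\ge r$ is decided by (F1)--(F3).
\end{proof}

\begin{exa}
Both qualifications in Theorem~\ref{thm:max}(3) are needed. Take integer elements, and note that a quantifier-free formula of $\tf$ splits the cells into finitely many classes of interchangeable cells, independently of $N$.

The predicate $|\emptyset^c|=2\land\operatorname{const}(a)$ satisfies (3), since it is false for $N\ge3$. It is not simple flat at length $2$, where it has infinitely many classes.

The predicate $\forall i.\ a[i]\le|\emptyset^c|$ satisfies (3) by means of the comprehension $\{i\mid a[i]\le N\}$. Its two classes change with $N$, and any two distinct large integers are separated at some large length. So it cannot be expressed on all long arrays without the length parameter.
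\end{exa}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the failure of uniform interpolation for combinatory array logic cannot be removed by any decidable conservative extension. Reads and writes over unboundedly many indices and elements already prevent it. This separates uniform from ordinary quantifier-free interpolation, which a single diff function restores for extensional arrays \cite{BGR12}.

We have also shown that the positive result of Raya and Ringeissen is close to the limit. When elements can be named, every symmetric predicate that can be added to their fragment is a counter predicate. Within $\cL$, and for uninterpreted or integer elements, nothing new can be added except behaviour on arrays of bounded length and, over the integers, the use of the length inside comprehensions.

Two questions remain. We have not classified the predicates that are not symmetric, beyond excluding a linear order on the indices. We also do not know whether Theorem~\ref{thm:counter} holds when elements cannot be named.

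\end{document}
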